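\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\title{Sparse, well-conditioned approximate $LDL^T$ factors in every elimination order, on grids of dimension at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A well-conditioned positive-definite matrix with short-range couplings on a grid has, in every elimination order, a Cholesky factor that is well conditioned and nearly sparse. It is shown that in dimension at most three, neither definiteness nor good conditioning is needed if one allows signs and a small backward error. Every such real symmetric matrix, in every prescribed order, is within relative distance $\epsilon$ of a product $L\Sigma L^T$, where $\Sigma$ is a diagonal matrix of signs and $L$ is real and lower triangular. The condition number of $L$ and its number of nonzeros per row are bounded by a polynomial in $1/\epsilon$, the range of the couplings, and the number of unknowns per site. They do not depend on the size of the matrix. The statement is false in dimension four, where a factorization over the hemiplex numbers still exists. For complex Hermitian matrices it is true in dimension one and false in dimension two. The result is an existence theorem, and the degree of the polynomial is not computed.
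\end{abstract}

\section{Introduction}

Consider a linear system
\begin{equation}
Ax=b
\end{equation}
whose symmetric $K\times K$ matrix couples only nearby points of a grid. If $A$ is positive-definite and well conditioned, its Cholesky factorization has three useful properties. The unknowns can be eliminated in any order. The factor is well conditioned. Finally, its entries decay with distance, so that $O(K)$ of them suffice for any fixed accuracy; see \cite{DMS,KSW}.

All three can fail for indefinite matrices. Symmetric pivoting \cite{BK}, which is also used in incomplete factorizations \cite{GHL}, gives up the order. Static pivoting \cite{LD} keeps the order by perturbing small pivots, without a guarantee of stability. Random perturbations do give guarantees \cite{SST}, but these deteriorate with $K$ and do not reduce fill. Every order is available for quasidefinite matrices \cite{Van}, which form a special class.

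Edelman and Holy \cite{EH} keep the order and change the numbers. They show that an exact zero pivot forces one out of the commutative associative algebras, and they factor every symmetric matrix over the non-associative hemiplex numbers. A numerical factorization, however, need only be exact for a nearby matrix. Do the real numbers then suffice? That is, can one small symmetric perturbation restore all three properties, with constants independent of $K$? We show that it always can in dimension at most three, and that in dimension four it cannot.

The closest earlier results treat parts of this question. Krishtal, Strohmer and Wertz \cite{KSW} prove that triangular factors decay, assuming that bounded factors exist. An and Liu \cite{AL} prove that a self-adjoint band operator in one dimension can be made invertible by a small local perturbation, while Li and Willett \cite{LW} show that this fails for complex operators in two dimensions. Bols \cite{Bols} constructs localized bases for gapped spectral subspaces in the plane when the Chern number vanishes; these bases have no triangular structure. The critical dimensions found here are those of Kitaev's classification of insulators \cite{Kit}, and our counterexample uses a known obstruction to localized bases \cite{LT}. The new difficulty is the prescribed order: a single perturbation must make all $K$ leading principal submatrices uniformly invertible.

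\section{The $LDL^T$ factorization on a grid}

A \emph{grid matrix} is one whose indices have positions, or \emph{sites}, in $\Z^d$. It has \emph{multiplicity} $m$ if each site carries at most $m$ indices, and \emph{range} $r$ if its entries vanish between indices more than $r$ apart. Band matrices, finite-difference stencils, and finite-element matrices on quasi-uniform meshes are examples. Distances use the maximum norm, $B(x,\rho)$ is the closed ball, and $\|\cdot\|$ is the Euclidean or spectral norm.

The numbering $1,\dots,K$ of the indices is the elimination order. It need not be related to their positions. We write $A^{(t)}$ for the leading $t\times t$ submatrix and call $t$ the \emph{time}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $d\le3$, let $m,r\ge1$ be integers, let $0<\epsilon\le\frac12$, and put $T=(2mr/\epsilon)^c$. Let $A$ be a real symmetric grid matrix of multiplicity $m$ and range $r$, with $\|A\|\le1$ and with its indices in any order. Then there are a diagonal matrix $\Sigma$ with entries $\pm1$ and a real lower triangular matrix $L$ of range $T$ such that
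\begin{equation}
\|A-L\Sigma L^T\|\le\epsilon,\qquad \|L\|\le T,\qquad \|L^{-1}\|\le T.
\end{equation}
For $d=1$ the same holds for complex Hermitian $A$, with complex $L$ and the product $L\Sigma L^*$.
\end{theorem}

Put $P=2mr/\epsilon$. From now on $C$ denotes a positive quantity, varying from line to line, that is at most an absolute power of $P$. Constants in $O(\cdot)$ are absolute. We use the standard decay of inverses \cite{DMS} in the following form.

\begin{lemma}\label{lem:decay}
Let $H$ be symmetric, with range, $\|H\|$ and $\|H^{-1}\|$ at most $\kappa$, where $\kappa\ge2$. If two index sets $X,Y$ are at distance $\ell$, then $\|(H^{-1})_{XY}\|\le2\kappa^4e^{-\ell/(2\kappa^5)}$.
\end{lemma}
\begin{proof}
In the series $H^{-1}=\sum_{j\ge0}\kappa^{-2}H(I-\kappa^{-2}H^2)^j$, term $j$ has range $(2j+1)\kappa$ and norm at most $(1-\kappa^{-4})^j$. Sum over the $j$ with $(2j+1)\kappa\ge\ell$.
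\end{proof}

Most of the work goes into the next statement, which is proved in section~\ref{sec:construction}.

\begin{proposition}\label{prop:leading}
For $A$ as in Theorem~\ref{thm:main} there is a symmetric (or Hermitian) matrix $\tilde A$ of range $C$ with $\|\tilde A-A\|\le12\epsilon$ and $\|(\tilde A^{(t)})^{-1}\|\le C$ for all $t\le K$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:leading}]
Apply the proposition with $\epsilon/13$, and write $\tilde A=L_1DL_1^T$ with $L_1$ unit lower triangular. Let $u_t=(\tilde A^{(t)})^{-1}e_t$, padded with zeros. Then
\[
L_1e_t=\tilde Au_t,\qquad L_1^{-T}e_t=D_{tt}u_t,\qquad D_{tt}^{-1}=(u_t)_t.
\]
Thus $|D_{tt}|^{-1}\le C$, and $|D_{tt}|\le C$ by the Schur complement formula. By Lemma~\ref{lem:decay}, the entries of $L_1|D|^{1/2}$ and its inverse at distance $\ell$ are at most $Ce^{-\ell/C}$. Row and column sums bound both norms by $C$. Let $\Sigma=\operatorname{sgn}D$, and obtain $L$ from $L_1|D|^{1/2}$ by dropping the entries at distance greater than $T$. The change has norm at most $Ce^{-T/C}$, which suffices when $c$ is large.
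\end{proof}

\section{Hemiplex columns and borders}

The hemiplex units of \cite{EH} satisfy $\mu^2=\nu^2=0$ and $\mu\nu=\nu\mu=-\frac12$, and conjugation negates them. For real matrices $F,F'$,
\begin{equation}\label{eq:hemi}
(\mu F+\nu F')(\mu F+\nu F')^*=\tfrac12(FF'^T+F'F^T).
\end{equation}
Take $F=I$, and let $F'$ be the diagonal of $A$ plus twice its strictly lower triangle. This factors $A$ without fill, in every dimension and order, at the price of two real columns per unknown.

Hemiplex columns can also be represented by extra unknowns. Eliminating the last two block rows and columns of
\begin{equation}\label{eq:border}
\begin{bmatrix}H&F&F'\\F^T&0&-2I\\F'^T&-2I&0\end{bmatrix}
\end{equation}
adds \eqref{eq:hemi} to $H$. We will make $H$ invertible by a border that is confined to the places where $H$ is nearly singular.

Call a site $x$ \emph{$(\rho,\epsilon)$-soft} for $H$ if $\|Hq\|\le\epsilon$ for some unit vector $q$ supported in $B(x,\rho)$. Give the indices at each site fixed labels. A \emph{rule of radius $\rho$} assigns to each input matrix an output matrix of range $\rho$, in such a way that the output's indices at $x$, and their rows, depend only on $x$ and on the labeled principal submatrix of the input on $B(x,\rho)$. No continuity is required.

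The next lemma is where the restriction on the dimension enters. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lift}
There are absolute constants $c_0,N$ and signs $\sigma_2,\dots,\sigma_N$ such that, for every $m$, there is a rule of radius $c_0$ with the following properties. Its input is any real symmetric operator $h$ on $\ell^2(\Z^3;\Real^m)$ of range $1$ with $\|h\|\le1$. Its output is a real symmetric operator $k$ on $N$ copies of that space. With $\Sigma_0=\sigma_2I\oplus\dots\oplus\sigma_NI$,
\[
\|k\|\le c_0,\qquad \|((h\oplus\Sigma_0)+k)^{-1}\|\le c_0,
\]
and the rows of $k$ at $x$ vanish unless $x$ is $(c_0,\frac12)$-soft for $h$.
\end{lemma}

\begin{lemma}\label{lem:border}
There is a rule of radius $\rho\le C$ that assigns to every finite real symmetric grid matrix $H$ on $\Z^3$, of multiplicity $m$, range $r$ and norm at most $1$, a real symmetric grid matrix $G$ such that:
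\begin{enumerate}
\item[(a)] $H$ is a principal submatrix of $G$; the other indices are called border indices;
\item[(b)] the multiplicity of $G$, $\|G\|$ and $\|G^{-1}\|$ are at most $C$;
\item[(c)] every site carrying a border index is $(\rho-r,\epsilon)$-soft for $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $H$ by the identity to an operator $H_0$ on $\ell^2(\Z^3;\Real^m)$. By Jackson's approximation theorem there is a polynomial $p$ of degree at most $C$ with
\[
0.9\le p(\lambda)\sqrt{\lambda^2+\epsilon^2/100}\le1\qquad(|\lambda|\le1).
\]
Then $h=H_0p(H_0)$ has norm at most $1$ and range $C$. Merge cubes of side $C$ into single sites, apply Lemma~\ref{lem:lift}, and return to the original sites. Congruence by $\Phi=p(H_0)^{-1/2}\oplus I$ shows that $(H_0\oplus\Sigma_0)+\Phi k\Phi$ has inverse of norm at most $C$.

By Markov's inequality for polynomials, $p^{-1/2}$ has Lipschitz constant at most $C$. We may therefore replace it, in the term $\Phi k\Phi$, by a polynomial of degree at most $C$, while at most doubling the norm of the inverse. Call the resulting term $k'$. It is given by a rule of radius $C$. Call a site \emph{active} if $k'$ has a nonzero row there.

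Within distance $C$ of an active site there is a unit vector $v$ with $\|hv\|\le\frac12$. Since $|\lambda p(\lambda)|\ge0.8$ for $\epsilon/2\le|\lambda|\le1$, at least half of the spectral weight of $v$ for $H_0$ lies in $[-\epsilon/2,\epsilon/2]$. For $q=(I-H_0^2)^nv$, the fraction of weight in $|\lambda|\ge\epsilon/\sqrt2$ is thus at most
\[
2\left(\frac{1-\epsilon^2/2}{1-\epsilon^2/4}\right)^{2n}\le\frac{\epsilon^2}{2}
\]
for a suitable $1\le n\le C$. Hence $q\ne0$ and $\|H_0q\|\le\epsilon\|q\|$. Also $q$ is supported on the indices of $H$, because $I-H_0^2$ vanishes on the others. So active sites are $(C,\epsilon)$-soft for $H$.

At inactive sites, the indices that do not belong to $H$ are decoupled in $(H_0\oplus\Sigma_0)+k'$. Delete them. What remains is a finite matrix $(H\oplus\Sigma')+k'$, with $\Sigma'$ a diagonal matrix of signs. Let $F$ consist of the columns of the identity at active sites, and let $F'=k'F$. Then \eqref{eq:hemi} equals $k'$. Take $G$ to be \eqref{eq:border} with $H\oplus\Sigma'$ in place of $H$, and take $\rho\le C$ large enough for all the distances above.
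\end{proof}

\section{Example factorizations}

For $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, any factorization with error $\epsilon$ has $L_{11}^2\le\epsilon$ and $|L_{11}L_{21}|\ge1-\epsilon$. A power of $1/\epsilon$ in Theorem~\ref{thm:main} is therefore unavoidable.

A tridiagonal matrix with zero diagonal is the pathological case of \cite{EH}. Here the perturbation can be written down. If $E$ is diagonal with entries $\pm\epsilon$ alternating along the path, then $A^{(t)}$ and $E^{(t)}$ anticommute in every order, so $(A^{(t)}+E^{(t)})^2\succeq\epsilon^2I$. This relies on a symmetry that general matrices lack.

In four dimensions there may be no suitable perturbation at all. Let $S_1,\dots,S_4$ be the unit shifts of $\Z^4$, and let $\omega_1,\dots,\omega_4$ be the real $4\times4$ matrices of left multiplication by the quaternions $1,\mathrm i,\mathrm j,\mathrm k$. The real Wilson--Dirac operator is
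\begin{equation}
A_\infty=\begin{bmatrix}w&D\\D^T&-w\end{bmatrix},\qquad
D=\sum_{j=1}^4\omega_j\frac{S_j-S_j^T}{2},\qquad
w=3I-\sum_{j=1}^4\frac{S_j+S_j^T}{2}.
\end{equation}
It has range $1$ and multiplicity $8$. With $\xi_j=1-\cos\theta_j$, the symbol of $A_\infty^2$ is the scalar $1+\sum_{i\ne j}\xi_i\xi_j\in[1,49]$. Let $A_\ell$ be the principal submatrix on $[-\ell,\ell]^4$.

\begin{theorem}\label{thm:four}
For every $T$ and all sufficiently large $\ell$, there are no square matrix $L$ of range $T$ and diagonal sign matrix $\Sigma$ with $\|L^{\pm1}\|\le T$ and $\|A_\ell-L\Sigma L^T\|\le\frac12$. Consequently the conclusion of Theorem~\ref{thm:main} fails for $d\ge4$, for any $T$ independent of $K$, even if the order may be chosen. For complex Hermitian matrices it fails for $d\ge2$.
\end{theorem}
\begin{proof}
Suppose otherwise and pass to an entrywise limit along a subsequence. This gives $\Sigma$ and a bounded $L$ of finite range with $\|A_\infty-L\Sigma L^T\|\le\frac12$. Both $L$ and $L^T$ are bounded below, so $L$ is invertible.

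Work in the complexified norm closure of the bounded finite-range operators, tensored with the identity on $\mathbb C^2$. Let $\Omega$ be multiplication by the unit quaternion $x/\|x\|\in SU(2)$, with $\Omega(0)=I$. It commutes with all these operators modulo compact operators. For a projection $\Pi$ among them, $\Pi\Omega\Pi$ is therefore Fredholm on the range of $\Pi$. Its index is invariant under homotopy and unitary conjugation within the algebra, and is zero for diagonal $\Pi$.

Write $L=U|L|$. The segment from $A_\infty$ to $L\Sigma L^T$, followed by $U|L|^\tau\Sigma|L|^\tau U^T$ with $\tau$ decreasing from $1$ to $0$, is a path of invertible symmetric operators ending at $U\Sigma U^T$. So the negative spectral projection of $A_\infty$ has index zero.

For an invertible, translation-invariant Hermitian operator of finite range in even dimension, this index equals, up to sign, the top Chern number of the negative eigenbundle of its symbol \cite[Chapter~6]{PSB}. Our symbol consists of two copies of $\sum_{j=0}^4n_j(\theta)\Gamma_j$, where the $\Gamma_j$ are anticommuting Hermitian $4\times4$ involutions and
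\[
n(\theta)=\Big(\sum_j\xi_j-1,\ \sin\theta_1,\dots,\sin\theta_4\Big).
\]
The map $n/\|n\|$ has degree $\pm1$, since $(-1,0,0,0,0)$ has the single regular preimage $\theta=0$. Each copy's eigenbundle is the pullback of the Hopf bundle on $S^4$. The Chern number is thus $\pm2$, a contradiction. Rescaling by $1/7$ gives a counterexample with $\epsilon=1/14$.

In the complex case use $\Z^2$, $\omega_1=1$, $\omega_2=\mathrm i$, adjoints in place of transposes, $I$ in place of $3I$, and $\Omega=(x_1+\mathrm ix_2)/\|x\|$. The Chern number is then $\pm1$.
\end{proof}

\section{A factorization in the given order}\label{sec:construction}

We now prove Proposition~\ref{prop:leading}. Since $\Z^d\subset\Z^3$, we may take $d=3$.

Lemma~\ref{lem:border} repairs each $A^{(t)}$ separately, using extra unknowns that appear and disappear as $t$ increases. We will simulate such an unknown with one nearly null vector of $A^{(t)}$ and a small perturbation that does not depend on $t$. There are too few nearly null vectors to simulate the whole border, so we do so only on thin random walls. The regions between the walls are bounded, and a small diagonal perturbation takes care of them.

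The simulation is in the spirit of perturbation gadgets \cite{KKR}. Random walls are familiar from low-diameter decompositions \cite{LS}, and the last step follows the multiscale analysis of random operators \cite{FS}. We use three combinatorial and probabilistic facts.
\begin{itemize}
\item \emph{Local lemma} \cite{AS}. Suppose that each of finitely many events, determined by independent variables, has probability at most $p$ and shares variables with at most $n$ others. If $ep(n+1)\le1$, all of the events can be avoided.
\item \emph{Independent transversals} \cite{Hax}. If the vertices of a graph of maximum degree at most $n$, $n\ge1$, are partitioned into lists of size at least $2n$, then one can choose pairwise nonadjacent vertices, one from each list.
\item \emph{Wegner's estimate} \cite{Weg}. Add independent variables, uniform on $[0,\gamma]$, to the diagonal of a fixed Hermitian matrix of order $n$. The probability of an eigenvalue in $[-\delta,\delta]$ is $O(n\delta/\gamma)$.
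\end{itemize}

\subsection{Turning a zero pivot into a temporary unknown}

Let $A'$ be symmetric. A \emph{switch} $a$ consists of four indices $a_1<a_2<a_3<a_4$ with
\begin{equation}\label{eq:zero}
A'e_{a_1}=e_{a_4}.
\end{equation}
Let $\cS$ be a set of switches, no two sharing an index, and let $V$ be the set of all indices other than the $a_1$. Let $M$ be any symmetric matrix indexed by $V\sqcup\cS$, so that each switch names one extra unknown.

Let $M_t$ be the principal submatrix of $M$ on the following set. It contains the indices $i\le t$ that belong to no switch. From each switch it contains the elements listed as retained in this table, whose last two columns are used in the next proof:
\begin{equation}\label{eq:table}
\begin{array}{c|c|c|c}
\text{time}&\text{retained}&\text{pinned}&\text{multiplier }\lambda_a\\ \hline
t<a_1&\text{none}&&\\
a_1\le t<a_2&a_2&&\\
a_2\le t<a_3&a_2,\ a&&\\
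a_3\le t<a_4&a_2&a_3&\eta x_{a_1}\\
a_4\le t&a_2,\ a_3&a_4&x_{a_1}
\end{array}
\end{equation}
The extra unknown $a$ is present exactly when $a_2\le t<a_3$. We then say that the switch is \emph{on}.

For $0<\eta<1$ define a symmetric matrix $A_\eta$, of the same order as $A'$, by
\begin{equation}\label{eq:form}
x^TA_\eta x=y^TMy+2\sum_{a\in\cS}x_{a_1}(x_{a_4}+\eta x_{a_3}),
\end{equation}
where
\[
y_a=\eta^2x_{a_1},\qquad y_{a_2}=x_{a_2}+\eta x_{a_1},\qquad y_i=x_i\ \text{ for all other }i\in V.
\]

\begin{lemma}\label{lem:switch}
Let $\kappa\ge2$ and $\|M\|\le\kappa$. Then $\|A_\eta-A'\|\le\|M_{VV}-A'_{VV}\|+O(\eta\kappa)$. If also $\|M_t^{-1}\|\le\kappa$ and $\eta\kappa^4$ is below a suitable absolute constant, then $\|(A_\eta^{(t)})^{-1}\|=O(\eta^{-4}\kappa^3)$.
\end{lemma}
\begin{proof}
By \eqref{eq:zero}, $x^TA'x=x_V^TA'_{VV}x_V+2\sum_ax_{a_1}x_{a_4}$. Comparing this with \eqref{eq:form} gives the first claim.

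Let $x$ be supported on $\{1,\dots,t\}$. As new coordinates take the retained components of $y$ (including those outside the switches), the pinned components of $y$, and the multipliers in \eqref{eq:table}. This change of variables acts separately on each switch. In each line of the table it is invertible, and the matrix $Z$ that recovers $x$ has norm $O(\eta^{-2})$.

When a switch is not on, $y_a$ is zero or is $\eta$ or $\eta^2$ times one of that switch's new coordinates. The switch's term in the sum in \eqref{eq:form} is zero in the first three lines, $2\lambda_ay_{a_3}$ in the fourth, and $2\lambda_ay_{a_4}+2\eta\lambda_ay_{a_3}$ in the fifth. Hence
\[
Z^TA_\eta^{(t)}Z=\begin{bmatrix}M_t&M'&0\\M'^T&M''&I\\0&I&0\end{bmatrix}+O(\eta\kappa),
\]
where $M'$ and $M''$ are submatrices of $M$. Solving the third block row, then the first, then the second shows that the displayed block matrix has inverse of norm $O(\kappa^3)$. The second claim follows.
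\end{proof}

\subsection{Walls and clocks}

Let $\rho$ be the radius in Lemma~\ref{lem:border} for multiplicity $m+1$. At every site within distance $\rho$ of an index of $A$, append one new index, numbered after $K$, with zero row and column. We keep the name $A$ for the enlarged matrix and discard the new indices at the end. Let $G_t$ be the bordered matrix that Lemma~\ref{lem:border} assigns to $A^{(t)}$.

If $i<j$ are consecutive among the indices in $B(x,\rho)$, call the time interval $[i,j)$ an \emph{epoch} of $x$. The rows of $G_t$ at $x$ are constant during an epoch. The epoch is \emph{active} if $x$ carries border indices during it. Thanks to the appended indices, whenever $x$ carries a border index at a time $t\le K$, that time lies in an active epoch of $x$.

Put
\[
R=\lceil P^{c_1}\rceil,\qquad s=R^{1/2},\qquad \alpha=R^{-1/10},
\]
where $c_1$ is a large absolute constant. Until $c_1$ is fixed in section~\ref{sec:inverse}, the quantities $C$ do not depend on it. Any fixed positive power of $R$ may therefore be assumed to exceed $C\log R$.

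\paragraph{Walls.}
For each $z\in R\Z^3$ choose a radius $R_z$ uniformly in $[R,2R]$, and let $Q_z\subset\Real^3$ be the closed cube of that radius about $z$. Let $W$ and $W^+$ be the sets of sites within distances $s$ and $2s$ of $\bigcup_z\partial Q_z$. A given site lies in $W^+$ with probability $O(R^{-1/2})$.

\paragraph{Clocks.}
The \emph{cell} $z$ is $z+[0,R)^3$. Its \emph{ticks} are the indices within distance $\rho$ of it, numbered $1,2,\dots$ in increasing order. Its \emph{local time} at $t$ is the number of its ticks that are at most $t$. Each epoch of a site in the cell is an interval of local times.

Let $2^J$ be the least power of two exceeding $(m+1)(3R)^3$, so that it exceeds the number of ticks and $J=O(\log R)$. Choose a shift $\phi_z$ uniformly in $\{0,\dots,2^J-1\}$. All radii and shifts are independent. The \emph{dyadic intervals} of the cell are the integer intervals $\phi_z+2^j[n,n+1)$, for $0\le j\le J$ and $n\in\Z$. The \emph{head} and \emph{tail} of such an interval $I$ are its first and last $\lceil\alpha|I|\rceil$ elements.

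Split every active epoch of every site in the cell into its maximal dyadic subintervals, called \emph{pieces}. An epoch has at most two pieces of each length, so a site has at most $C\log R$ pieces. Let $X_I$ be the set of sites of the cell that have $I$ as a piece. If $x\in X_I$, the dyadic parent of $I$ is not contained in the epoch, so it contains the number of one of the two ticks that bound the epoch. That tick is within distance $\rho$ of $x$. Therefore
\begin{equation}\label{eq:count}
|X_I|\le2|I|(2\rho+1)^3\le C|I|.
\end{equation}

Call $I$ \emph{regular} if $X_I$ is empty, or if both of the following hold:
\begin{enumerate}
\item[(i)] $|X_I\cap W^+|\le\alpha^2|X_I|$;
\item[(ii)] at most half of the ticks numbered in its head lie in $W^+$, and likewise for its tail.
\end{enumerate}
Call the cell \emph{good at time $t$} if every dyadic interval containing its local time is regular, and that local time is not in the head or tail of any dyadic interval of length at least $1/\alpha$. For $1\le n\le100$, the $n$th \emph{ring} of $z$ consists of the cells $z'$ with $\big||z'-z|-20nR\big|\le4R$.

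\begin{lemma}\label{lem:rings}
The radii and shifts can be chosen so that every cell with at least one tick has, at every time, a ring consisting entirely of good cells.
\end{lemma}
\begin{proof}
Fix a cell and a time. Given the shift, the sets $X_I$ are fixed. By Markov's inequality, each of the $J+1$ dyadic intervals containing the local time is irregular with probability $O(R^{-1/2}/\alpha^2)=O(\alpha)$. For each length at least $1/\alpha$, the shift puts the local time in a head or tail with probability at most $4\alpha$. The cell thus fails to be good with probability $O(\alpha\log R)$.

A ring has $O(1)$ cells, so it contains a cell that is not good with probability at most $R^{-1/12}$. Whether $z'$ is good depends only on variables attached to points within $4R$ of $z'$. The $100$ rings of $z$ are therefore independent, and all fail with probability at most $R^{-8}$.

The local times in these rings change only when $t$ passes an index in $B(z,2100R)$. Hence only $CR^3$ times need be considered. The event that all rings of $z$ fail at some time has probability at most $CR^{-5}$, and it shares variables with $O(1)$ other such events. The local lemma applies.
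\end{proof}

We fix such radii and shifts.

\subsection{Creating the zero pivots}

For each cell, each regular $I$, each site $x\in X_I\cap W$, and each border index that $x$ carries during $I$, we create one switch $a$, positioned at $x$. By (i) and \eqref{eq:count}, the number of switches belonging to $I$ is at most
\[
C\alpha^2|X_I|\le C\alpha^2|I|.
\]
If there are any, then $|I|\ge1/(C\alpha^2)\ge1/\alpha$, and the head and tail of $I$ are disjoint.

Each switch needs three things, all outside $W^+$: a \emph{host} site in $X_I$, a tick $a_2$ from the head of $I$, and a tick $a_3$ from the tail. There are at least $|X_I|/2$ candidates of the first kind and $\alpha|I|/2$ of each other kind. Divide them evenly among the switches of $I$. Every switch receives three lists, each of size at least $1/(C\alpha)$.

Form a graph on the disjoint union of all these lists, joining candidates whose positions are at most $2\rho$ apart. A site has at most $C\log R$ pieces, and an index is a tick in $O(\log R)$ dyadic intervals. So the maximum degree is at most $C\log R$, and an independent transversal exists. We use it to make the choices. The balls of radius $\rho$ about the hosts are then disjoint, and the chosen ticks are distinct and lie outside those balls.

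Let $[a_1,a_4)$ be the epoch of the host that contains $I$. Then $a_1<a_2<a_3<a_4$, and no two switches share an index. A switch is on only when the local time is in $I$. It is on whenever the local time is in $I$ but outside the head and tail. It remains to arrange \eqref{eq:zero}.

\begin{lemma}\label{lem:harvest}
There are a symmetric $A_1$ with $\|A_1-A\|\le10\epsilon$ and a lower triangular $Y$ with $\|Y^{\pm1}\|\le C$ such that $A'=YA_1Y^T$ satisfies \eqref{eq:zero} for all switches. The matrices $Y^{\pm1}$ and $A'$ have range $C$, and $A'_{ij}=A_{ij}$ when $i$ and $j$ lie outside the host balls.
\end{lemma}
\begin{proof}
Consider one host. By Lemma~\ref{lem:border}(c) there is a unit vector $q$, supported on indices at most $a_1$ within distance $\rho-r$ of the host, with $\|A^{(a_1)}q\|\le\epsilon$. The vector $Aq$ is supported in the host ball, which has no index strictly between $a_1$ and $a_4$.

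Let $u$ be the part of $Aq$ on indices at least $a_4$, plus $\pm\epsilon e_{a_4}$, with the sign chosen so that $|u_{a_4}|\ge\epsilon$. Then $g=u-Aq$ has norm at most $2\epsilon$. The matrix $gq^T+qg^T-(q^Tg)qq^T$ is supported in the host ball, has norm at most $6\epsilon$, and maps $q$ to $g$. Let $E$ be the sum of these matrices over all hosts. The balls are disjoint, so $\|E\|\le6\epsilon$ and $(A+E)q=u$ for each host.

A rotation by at most $2\epsilon$ in the span of $q$ and $e_{a_1}$ takes $q$ to a vector $q'$ with $|q'_{a_1}|\ge\epsilon$, and fixes $u$. Let $\Theta$ be the product of these rotations, and put $A_1=\Theta(A+E)\Theta^T$. Then $\|A_1-A\|\le10\epsilon$ and $A_1q'=u$.

Obtain $Y_1$ from the identity by replacing each column $a_1$ by its $q'$. Obtain $Y_2$ from the identity by replacing each column $a_4$ by its $u$. They are upper and lower triangular, respectively, so $Y=Y_2^{-1}Y_1^T$ is lower triangular. Since the vectors $q'$ and $u$ have disjoint supports, $Y^Te_{a_1}=q'$ and $Yu=e_{a_4}$. This gives \eqref{eq:zero}. All these transformations act separately on the host balls, and the diagonal entries of $Y_1,Y_2$ have magnitude at least $\epsilon$. The remaining claims follow.
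\end{proof}

\subsection{Bounding the inverses}\label{sec:inverse}

Define a symmetric matrix $M^0$ on $V\sqcup\cS$ as follows.
\begin{itemize}
\item On $V$ it equals $A'_{VV}$.
\item Between a switch and $i\in V$, use the entry of $G_t$ between the switch's border index and $i$, for any time $t$ in the switch's piece. Use zero if $i>t$.
\item Between two switches, possibly equal, use the entry of $G_t$ at a time common to their pieces. Use zero if there is no such time.
\end{itemize}
The choice of $t$ does not matter, because the rows at a site are constant during an epoch.

Let $M=M^0+\Delta$, where $\Delta$ is diagonal with entries in $[0,\gamma]$. Here $\gamma\ge1/C$ is small enough that $\gamma\le1$, $\gamma\|Y^{-1}\|^2\le\epsilon$, and $\gamma\|G_t^{-1}\|\le\frac12$ for all $t$. The matrix $M$ has range $C$ and norm at most $C\log R$. At most $C$ switches per site are on at once, so $M_t$ has multiplicity and norm at most $C$.

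\begin{lemma}\label{lem:inverse}
The matrix $\Delta$ can be chosen so that $\|M_t^{-1}\|\le CR^7$ for all $t\le K$.
\end{lemma}
\begin{proof}
For a cell $z$ with at least one tick and $1\le n\le100$, put
\[
U_{z,n}=\bigcup_{|z'-z|\le20nR}Q_{z'}.
\]
This set contains the cell $z$. Its boundary lies in $\bigcup_{z'}\partial Q_{z'}$, at distance between $(20n+1)R$ and $(20n+2)R$ from $z$. Every site within distance $s$ of that boundary therefore lies in $W$, and in a cell of the $n$th ring.

Choose the entries of $\Delta$ independently and uniformly. For fixed $z$, as $n$ and $t$ vary, there are at most $CR^3$ different principal submatrices $(M_t)_{UU}$ with $U=U_{z,n}$, because their index sets change only when $t$ passes an index in $B(z,2100R)$. Each has order at most $CR^3$. By Wegner's estimate, with probability at least $1-C/R$ they all satisfy
\begin{equation}\label{eq:nonres}
\|((M_t)_{UU})^{-1}\|\le R^7.
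\end{equation}
The event for $z$ shares variables with $O(1)$ others. By the local lemma we can fix $\Delta$ so that \eqref{eq:nonres} always holds.

Fix $t\le K$, a vector $v$, and $f=M_tv$. Write $\|\cdot\|_z$ for the norm of the restriction to $B(z,2100R)$. Choose a ring of $z$ that is good at time $t$, and let $U$ be the corresponding set. Let $X$ be the set of indices of $M_t$ within distance $s$ of $\partial U$.

No host ball or chosen tick comes this close to $\partial U$. Each site there that carries border indices has exactly one piece containing its current local time. Because its cell is good, that piece is regular and its switches are on. All other switches at the site are off. Thus $X$ is identified with the set of all indices of $G_t$ within distance $s$ of $\partial U$, and
\[
(M_t)_{XX}=G_{XX},\qquad\text{where }G=G_t+(\Delta_{XX}\oplus0)\text{ satisfies }\|G^{\pm1}\|\le C.
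\]

Extend restrictions by zero. Since both matrices have range $C$, we have $Gv_X=f_X+g$, where $g$ vanishes within distance $s-C$ of $\partial U$ and $\|g\|\le C\|v\|_z$. Let $X_0$ consist of the indices whose distance from $\partial U$ is at most the range of $M$. Lemma~\ref{lem:decay}, applied to $G$, gives
\[
\|v_{X_0}\|\le C\|f\|_z+Ce^{-s/C}\|v\|_z.
\]
Every entry of $M_t$ that joins $U$ to its complement has both ends in $X_0$. Hence $\|(M_t)_{UU}v_U\|\le\|f_U\|+C\|v_{X_0}\|$, and \eqref{eq:nonres} yields
\[
\|v_U\|\le CR^7\big(\|f\|_z+e^{-s/C}\|v\|_z\big).
\]
Square this and sum over $z$. The cells considered contain all indices of $M_t$, and the balls $B(z,2100R)$ overlap $O(1)$ times. Therefore
\[
\|v\|\le CR^7\|f\|+CR^7e^{-\sqrt R/C}\|v\|.
\]
For large $c_1$ the last coefficient is at most $\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leading}]
Fix $c_1$ large enough for all the preceding estimates, so that now $R\le C$. Lemma~\ref{lem:switch} applies with $\kappa\le C$. Put $\tilde A=Y^{-1}A_\eta Y^{-T}$. For a sufficiently small $\eta\ge1/C$,
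\[
\|\tilde A-A\|\le10\epsilon+\|Y^{-1}\|^2\big(\gamma+O(\eta\kappa)\big)\le12\epsilon.
\]
A switch and its four indices lie within distance $\rho$ of one cell, so \eqref{eq:form} shows that $\tilde A$ has range $C$. Since $Y$ is lower triangular,
\[
(\tilde A^{(t)})^{-1}=(Y^{(t)})^T(A_\eta^{(t)})^{-1}Y^{(t)},
\]
which has norm at most $C$ for $t\le K$. Discard the appended indices.

For Hermitian matrices with $d=1$, use the complex form of Lemma~\ref{lem:lift} proved at the end of Appendix~\ref{app}. Work on $\Z$, replace transposes by adjoints, and read a cross term $2xy$ as $2\operatorname{Re}\bar xy$. In Lemma~\ref{lem:harvest} take $\Theta$ unitary, and note that $q^*g=-q^*Aq$ is real. The estimates are unchanged.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Its numerical content is as follows.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, $L$ has at most $m(2T+1)^dK$ nonzeros. Unpivoted elimination on the nearby matrix $L\Sigma L^T$ has pivots of magnitude at least $T^{-2}$ and Schur complements of norm at most $T^2$. If $A$ is invertible and $\epsilon\|A^{-1}\|\le\frac12$, then $\Sigma$ has the inertia of $A$, and $\|I-A^{-1}L\Sigma L^T\|\le\frac12$.
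\end{corollary}
\begin{proof}
The count follows from the range. The pivots are $\pm|L_{tt}|^2$, and each Schur complement is the corresponding product of trailing blocks of $L$, $\Sigma$ and $L^T$. In the last case the bound follows from $\|A-L\Sigma L^T\|\le\epsilon$, and the segment from $A$ to $L\Sigma L^T$ contains no singular matrix.
\end{proof}

\section{Discussion}

There are two different obstructions to a real Cholesky-like factorization of an indefinite grid matrix. One is the zero pivot, which motivated the hemiplex numbers. In dimension at most three it can be removed by a small perturbation, in any order, with no loss that grows with the size of the problem. The other is topological. It first appears in dimension four, or dimension two for Hermitian matrices, and survives every small perturbation and every ordering. There the extra real columns of a hemiplex factor do something that no local, well-conditioned square factor can.

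Theorem~\ref{thm:main} is not a practical algorithm. Its backward error is normwise, and the perturbation may have a longer range than $A$. To solve an ill-conditioned system accurately one must take $\epsilon$ below the smallest singular value, and the bound on fill grows accordingly. No numerical experiments were performed.

One question stands out. The proof of Lemma~\ref{lem:lift} shows that a universal bordering rule exists without exhibiting it, whereas the other steps are explicit constructions or local random choices. An explicit rule of small radius would be the first step toward a usable pivot-free incomplete factorization with these guarantees.

\appendix
\section{Real $K$-theory}\label{app}

We prove Lemma~\ref{lem:lift} by lifting a projection, a device that is standard in the study of real rank zero \cite{BP,LW}. For a real $C^*$-algebra $\cD$, write $KO_n(\cD)$ for its $K$-theory and $KU_n(\cD)$ for that of its complexification. We use continuity under direct limits, the long exact sequence of an ideal, and the following natural exact sequences \cite[Chapter~1]{Sch}:
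\begin{gather}
KO_{n+1}(\cD)\to KU_{n+1}(\cD)\to KO_{n-1}(\cD)\to KO_n(\cD)\to KU_n(\cD),\label{eq:wood}\\
KO_n(\cD)\to KO_n(\cD\rtimes\Z)\to KO_{n-1}(\cD).\label{eq:pv}
\end{gather}
The outer maps in \eqref{eq:wood} are complexification, and \eqref{eq:pv} is part of the Pimsner--Voiculescu sequence. Both extend from separable algebras to all algebras by direct limits.

\paragraph{The algebra of rules.}
Consider all pairs $(m,h)$ allowed in Lemma~\ref{lem:lift}. Let $\cB_\rho$ be the algebra of bounded functions that assign to $(m,h)$ a real $m\times m$ matrix depending only on $m$ and the restriction of $h$ to $B(0,\rho)$. It is a product of real matrix algebras. Let $\cI_\rho$ be the direct summand of functions that vanish unless $0$ is $(\rho-1,\frac12)$-soft for $h$. Let $\cB$ and $\cI$ be the closures of the increasing unions of these algebras. Translations act on both. Put
\[
\cA=\cB\rtimes\Z^3,\qquad \cJ=\cI\rtimes\Z^3.
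\]
Then $\cJ$ is an ideal of $\cA$.

A finite sum in $\cA$ with coefficients in some $\cB_\rho$ is a translation-invariant rule, whose radius and norm are bounded independently of $m$. Its output at $(m,h)$ is its image in the regular representation induced by evaluation at $(m,h)$. These representations together are faithful, since $\Z^3$ is amenable. Let $\mathbf h\in\cA$ be the rule $h\mapsto h$.

\paragraph{The element $\mathbf h$ is invertible modulo $\cJ$.}
Let $\chi\in\cI$ be the projection onto the $(64,\frac12)$-soft sites. For a cube $Q$ of $64^3$ sites, let $Q'$ be its two outer layers. Since $h$ has range $1$ and norm at most $1$,
\[
\|hv_Q\|^2\le\|(hv)_Q\|^2+\|v_{Q'}\|^2.
\]
Suppose $v\ne0$ and $\|hv\|\le\frac14\|v\|$. Summing over all translates of $Q$ gives
\[
\sum_Q\|hv_Q\|^2\le\Big(\frac1{16}+\frac{12}{64}\Big)\sum_Q\|v_Q\|^2=\frac14\sum_Q\|v_Q\|^2.
\]
Some nonzero $v_Q$ thus has $\|hv_Q\|\le\frac12\|v_Q\|$, which forces $\chi v\ne0$. Applying the contrapositive to $(1-\chi)v$ gives $\|v\|\le4\|hv\|+5\|\chi v\|$ for every $v$. Hence $\mathbf h^2+\chi\ge1/41$, and the image $\dot{\mathbf h}$ in $\cA/\cJ$ satisfies $|\dot{\mathbf h}|\ge1/7$.

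\paragraph{The obstruction vanishes.}
Let $\cD$ be a product of real matrix algebras. Projections over $\cD$ and over its complexification are classified by the same families of ranks, so $KO_0(\cD)\to KU_0(\cD)$ is bijective. Every complex unitary matrix has a logarithm of norm at most $\pi$, so $KU_n(\cD)=0$ for odd $n$. Taking $n=0,-1,-2$ in turn in \eqref{eq:wood} gives
\[
KO_{-1}(\cD)=KO_{-2}(\cD)=KO_{-3}(\cD)=0.
\]
By continuity the same holds for $\cI$. Also $KO_n(\cI)\to KO_n(\cB)$ is injective for every $n$, because each $\cI_\rho$ is a direct summand of $\cB_\rho$.

By \eqref{eq:pv}, $KO_{-1}$ and $KO_{-2}$ vanish for $\cI\rtimes\Z$, and then $KO_{-1}$ vanishes for $\cI\rtimes\Z^2$. Using \eqref{eq:pv} again, every arrow in
\[
KO_{-1}(\cJ)\to KO_{-2}(\cI\rtimes\Z^2)\to KO_{-3}(\cI\rtimes\Z)\to KO_{-4}(\cI)\to KO_{-4}(\cB)
\]
is injective. By naturality the composite factors through $KO_{-1}(\cA)$. So $KO_{-1}(\cJ)\to KO_{-1}(\cA)$ is injective, and the long exact sequence shows that $KO_0(\cA)\to KO_0(\cA/\cJ)$ is surjective.

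\paragraph{The lift.}
Let $\Pi$ be the positive spectral projection of $\dot{\mathbf h}$. By surjectivity, after adding identity and zero blocks, $\Pi$ is homotopic in some $M_N(\cA/\cJ)$ to the image of a projection in $M_N(\cA)$. Homotopic projections are conjugate by a product of exponentials of skew-adjoint elements, and such a product lifts. So the enlarged $\Pi$ lifts to a projection.

Equivalently, for a suitable constant sign matrix $\Sigma_0$, the sign of $\dot{\mathbf h}\oplus\Sigma_0$ lifts to a symmetric involution $\Xi\in M_N(\cA)$. Put $g=\max(|\mathbf h\oplus\Sigma_0|,1/7)^{1/2}$. Then $g\Xi g$ is symmetric and invertible, and
\[
g\Xi g-(\mathbf h\oplus\Sigma_0)\in M_N(\cJ).
\]
Approximate this difference by a symmetric finite sum $\mathbf k$ with coefficients in some $M_N(\cI_\rho)$, closely enough that $(\mathbf h\oplus\Sigma_0)+\mathbf k$ is still invertible. The outputs of $\mathbf k$ have the properties in Lemma~\ref{lem:lift}. Its constants are absolute because this one element serves all $m$ and $h$.

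For complex Hermitian operators on $\Z$, use complex matrix algebras and a single crossed product. Since $KU_{-1}(\cI)=0$, the group $KU_{-1}(\cJ)$ embeds in $KU_{-2}(\cI)$, and hence in $KU_{-2}(\cB)$. The rest of the proof is the same. \qed

\end{document}
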